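# Compiling Sublinear Algorithms for Differential Obliviousness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan et al. [SODA '19] introduced *differential obliviousness*, which asks that the memory access pattern of an algorithm be differentially private. Beimel, Nissim, and Zaheri [APPROX/RANDOM '19] studied it for algorithms that read only part of their input. They converted several such algorithms by hand, proved that another cannot be converted efficiently, and asked which tasks are amenable to the notion.

We give two compilers that apply to every deterministic algorithm. We measure cost in probes to the input, and compare each compiler, on every input, with the best differentially oblivious simulation designed for that input. Let $q$ be the cost of this competitor. When the probed addresses are visible, our compiler makes $O(q)$ probes and loses a factor $\tilde O(\sqrt q)$ in the privacy parameter. With a polylogarithmically smaller loss, the cost can jump from polylogarithmic to linear. When an oblivious RAM hides the addresses, our compiler loses almost nothing in privacy and makes $\tilde O(q^2)$ probes, including those spent on deciding when to stop. The exponent 2 is optimal. The main tool is a Lipschitz version of the theorem that short certificates yield shallow decision trees.

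## 1 Introduction

Encrypting a dataset does not conceal which of its entries a program reads. Oblivious RAM (ORAM) conceals the addresses [GO96], but not the number of accesses, and this number alone can suffice for reconstructing the data [KKNO16]. A fully oblivious program must therefore be as slow on easy inputs as on the hardest one. For a program that usually reads a small part of its input, this loss is much larger than the overhead of ORAM.

### 1.1 Differential Obliviousness

Chan, Chung, Maggs, and Shi [CCMS19] proposed to require only that the access pattern be differentially private [DMNS06]. Beimel, Nissim, and Zaheri [BNZ19] observed that the largest gains should come from algorithms that do not read all their input. They gave nearly instance optimal algorithms for locating an object and for prefix sums, and converted testers for dense graphs. They also showed that testing connectivity, which ordinarily takes constantly many probes, requires $\Omega(\sqrt n)$ probes under differential obliviousness.

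Each of these results rests on an argument specific to the problem. They leave two general questions. What determines the cost of making a given algorithm differentially oblivious? Can a single simulation be close to optimal on all inputs at once?

### 1.2 This Work: Compilers for Arbitrary Algorithms

We answer both questions in two settings. In the *public layout*, which is the setting of [BNZ19], the adversary sees the probed positions. In the *hidden layout* the input already resides in an ORAM, and the adversary sees only the number of probes. The notation $\tilde O$ hides polynomials in $1/\epsilon$, $\log n$, and $\log(1/\delta)$.

**The public layout.** The *footprint of radius $\rho$* of an algorithm at an input $x$ is the set of all positions that it probes on inputs within Hamming distance $\rho$ of $x$. Every differentially oblivious simulation must read most of the footprint of radius about $\ln(1/\delta)/\epsilon$.

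In Section 3 we construct one simulation that, for every $x$ and $k$, makes fewer than $k$ probes with high probability whenever the footprint of radius $\tilde O(\sqrt k)$ has fewer than $k$ positions. Hence, if any simulation with privacy parameter about $\epsilon/(\sqrt q\log(1/\delta))$ has cost $q$ on $x$, then ours has cost at most $4q/3+1$ with parameter $\epsilon$ (Theorem 3.3).

**The square root is the threshold.** In Section 4 we construct a total Boolean function, and an algorithm for it whose footprints of radius $\Omega(\sqrt k/\log^2 n)$ all have fewer than $k$ positions. Here $k$ may be polylogarithmic. Yet every differentially oblivious algorithm for the function needs $\Omega(n)$ probes. We also give a total function that takes polylogarithmically many probes with negligible $\delta$, and $\Omega(n)$ probes with $\delta=0$.

**The hidden layout.** Here it suffices to add dummy probes. If the whole input could be read for free, one could choose their number by testing privately how far the input is from the inputs on which the algorithm is slow [DL09]. The difficulty is that the test also costs probes. There are inputs whose whole neighborhood takes polylogarithmically many probes, but on which every private simulation needs almost $n$ (Theorem 6.1).

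In Section 5 we identify the right measure, which we call the *certified cost*. We construct one simulation whose expected cost on every input is
$$O\!\left(\frac{\log(1/\delta)}{\epsilon}\cdot q^2\right),$$
where $q$ is the least expected cost on that input of any simulation with privacy parameter $0.99\epsilon$ (Theorem 5.5, for polynomially small $\delta$). The best competitor may be different for each of exponentially many inputs. Section 6 shows that the square is necessary.

**Scope.** Our upper bounds concern probe complexity. The compilers use the description of the given algorithm, and their local computation is unobserved and need not be efficient. A randomized algorithm is handled by drawing its coins first, and optimality then holds for each fixing of the coins. The competitors are simulations of the given algorithm, except where we say otherwise.

### 1.3 Background Work

The closest work is [BNZ19]. Differentially oblivious algorithms are also known for sorting and merging [CCMS19], database joins [CZSC21], and priority queues [GHL26]. Komargodski and Shi [KS21] give a compiler for Turing machines, and Persiano and Yeo [PY19] prove a lower bound for RAMs. In these two works, neighbors are logical access sequences that differ in one step. In ours, a change in one input entry may alter the rest of the execution.

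Ratliff and Vadhan [RV24] make running times private by adding random delays to programs whose running time has bounded sensitivity. Smooth sensitivity [NRS07], propose-test-release [DL09], and inverse sensitivity [AD20] adapt to the instance, but assume free access to the dataset. Lipschitz filters and privacy wrappers [JR13, LRST25] count evaluations of a black-box function, whereas we count entries read.

Our first compiler applies the exponential mechanism [MT07] to scores of the inverse sensitivity type. Its lower bound combines reconstruction from Hadamard measurements [DN03, DY08] with dispersers [Sip88] and a mutual information argument in the style of [RZ16]. Our second compiler draws on fractional certificates [Aar08, Tal13], on the construction of decision trees from certificates [BI87], and on Talagrand's idea of maximizing a weighted Hamming distance over the weights [Tal95]. Its stopping rule is a variant of the sparse vector technique [HR10], applied at doubling scales as in [BNZ19].

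## 2 Definitions

### 2.1 Model of Computation

Inputs range over $\Sigma^n$, where $\Sigma$ is any finite set and $n\ge5$. Two inputs are *neighbors* if they differ in one position. An algorithm probes positions adaptively and may make dummy probes. We write $\mathrm{cost}_M(x)\ge1$ for the total number of probes of $M$ on $x$. Local computation and storage are free.

Throughout, $A$ is the deterministic algorithm to be simulated. It never repeats a probe. We write $P(x)$ for the set of positions it probes on $x$, and $T(x)=|P(x)|$. We assume $0<\epsilon\le1$, and $\log$ is to base 2. The Laplace distribution satisfies $\Pr[\mathrm{Lap}(1/\epsilon)\ge t]=e^{-\epsilon t}/2$ for $t\geq 0$.

### 2.2 Differentially Oblivious Algorithms

The *view* of an execution is the sequence of probed positions in the public layout, and the number of probes in the hidden layout. The output is not part of the view.

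**Definition 2.1 ([CCMS19]).** An algorithm $M$ is *$(\epsilon,\delta)$-differentially oblivious*, or $(\epsilon,\delta)$-DO, if for all neighbors $x,x'$ and all sets $S$,
$$\Pr[\mathrm{View}_M(x)\in S]\le e^\epsilon\Pr[\mathrm{View}_M(x')\in S]+\delta .$$

**Definition 2.2.** An algorithm $M$ is a *$\delta$-simulation* of $A$ if, on every input $y$, it probes all of $P(y)$ with probability at least $1-\delta$. It is a *$\delta$-padding* of $A$ if $\Pr[\mathrm{cost}_M(y)\ge T(y)]\ge1-\delta$ for every $y$. A 0-simulation is called *errorless*.

An errorless simulation can always output $A(y)$. Every $\delta$-simulation is a $\delta$-padding. For $0<\delta<\epsilon/8$, define
$$r(\epsilon,\delta)=\frac1\epsilon\ln\frac{\epsilon}{8\delta}.$$

We use two simple facts, proved in Appendix A.1. The second is essentially Lemma 2.5 of [BNZ19].

**Lemma 2.3.**

1. If $M$ is $(\epsilon,\delta)$-DO, the inputs $x,y$ are within distance $r(\epsilon,\delta)$, and $\Pr[\mathrm{View}_M(y)\in S]\le\delta$, then $\Pr[\mathrm{View}_M(x)\in S]\le1/4$.
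2. If $M$ is $(\epsilon,\delta_0)$-DO, and the views of $M$ and $M'$ are within statistical distance $\beta$ on every input, then $M'$ is $(\epsilon,\delta_0+(1+e^\epsilon)\beta)$-DO.

We also use the following published results.

**Fact 2.4 ([MT07]).** Suppose that each of finitely many options has a score that changes by at most 1 between neighbors. Choosing an option with probability proportional to $\exp(-\epsilon\cdot\mathrm{score}/2)$ is $(\epsilon,0)$-differentially private.

**Fact 2.5 ([BS16]).** Fix $\epsilon_1,\dots,\epsilon_n$ and let $\kappa=\sum_k\epsilon_k^2/2$. An adaptive composition of $(\epsilon_k,0)$-differentially private mechanisms is $(\kappa+2\sqrt{\kappa\ln(1/\delta')},\delta')$-differentially private for every $\delta'\in(0,1)$.

**Fact 2.6 ([KOV15]).** Every $(\epsilon,\delta)$-differentially private mechanism on one bit is a post-processing of the following mechanism. With probability $\delta$, reveal the bit and announce that it is correct. Otherwise, report the bit flipped with probability $1/(1+e^\epsilon)$.

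## 3 Differentially Oblivious Simulation in the Public Layout

The *footprint* $U_\rho(x)$ is the union of the sets $P(y)$ over all $y$ within Hamming distance $\rho$ of $x$. It describes the best cost attainable on a single input.

**Lemma 3.1.** Let $0<\delta<\epsilon/8$ and fix $x$. In the public layout:

1. Every $(\epsilon,\delta)$-DO $\delta$-simulation of $A$ has expected cost at least $\frac34|U_{r(\epsilon,\delta)}(x)|$ on $x$.
2. Some $(\epsilon,0)$-DO $\delta$-simulation of $A$ has expected cost at most $|U_\rho(x)|+\delta n$ on $x$, where $\rho=2\ln(1/\delta)/\epsilon$.

*Proof.* For item 1, let $i\in P(y)$ with $y$ within distance $r(\epsilon,\delta)$ of $x$. On $y$, position $i$ is left unprobed with probability at most $\delta$. By Lemma 2.3, on $x$ it is left unprobed with probability at most $1/4$.

For item 2, on input $y$ probe $U=U_\rho(x)$, and let $D$ be the number of disagreements with $x$ on $U$. Stop if $D+\mathrm{Lap}(1/\epsilon)\le\rho/2$, and otherwise probe everything else. This is $(\epsilon,0)$-DO, and on $x$ it stops with probability at least $1-\delta$. If $D>\rho$, it stops with probability at most $\delta$. If $D\le\rho$, the input equal to $y$ on $U$ and to $x$ elsewhere is within distance $\rho$ of $x$. On that input $A$ stays inside $U$, so it does so on $y$ too. ∎

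The simulation in item 2 is useful only near $x$. We want one that works for all inputs.

**Our algorithm.** We maintain the set $Q$ of positions read so far, and ask how many of their values would have to change for $A$ to leave $Q$ at a given place. This number is determined by what we have read and has sensitivity 1. We privately select a place for which it is small, or stop if there is none.

It is convenient to read whole blocks of a fixed partition $\Pi$ of $[n]$. The main case is the partition into singletons. For a block $b$ disjoint from $Q$, let
$$d_Q(x,b)=\min\big\{\,|\{i\in Q:x_i\ne y_i\}| \;:\; y\in\Sigma^n,\text{ and the first probe of $A(y)$ outside $Q$ lies in $b$}\,\big\}.$$
Call $b$ *available* if some such $y$ exists. Availability does not depend on $x$. Let $U^\Pi_\rho(x)$ be the set of blocks that meet $U_\rho(x)$.

> **Algorithm $\mathsf{Explore}_A$**
>
> 1. Let $\lambda=\ln(1/\delta)$, $L=80\lambda^2/\epsilon$, and $Q=\emptyset$.
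> 2. For $k=1,\dots,n$:
>    - (a) Let $\epsilon_k=\epsilon/(4\lambda\sqrt k)$ and $\rho_k=L\sqrt k$.
>    - (b) Give each available block $b$ the score $d_Q(x,b)$, and give the option *stop* the score $\rho_k/2$.
>    - (c) Choose an option with probability proportional to $\exp(-\epsilon_k\cdot\mathrm{score}/2)$.
>    - (d) If it is *stop*, leave the loop. Otherwise probe the block and add its positions to $Q$.
> 3. Run $A$ on the values read. If it asks for a position outside $Q$, probe all remaining positions. Output $A(x)$.

*Figure 1: A differentially oblivious simulation in the public layout.*

**Theorem 3.2.** Let $0<\delta\le1/n$. Algorithm $\mathsf{Explore}_A$ is an errorless $(\epsilon,\delta)$-DO simulation of $A$ in the public layout. For every $x$ and integer $k$ with $|U^\Pi_{L\sqrt k}(x)|<k$, with probability at least $1-\delta$ it probes only blocks of $U^\Pi_{L\sqrt k}(x)$.

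**Theorem 3.3.** Let $n$ be sufficiently large, let $0<\delta\le(\epsilon/n)^2$, and let $\Pi$ consist of singletons. For every $x$ and $q\ge1$ the following holds in the public layout. If some $\delta$-simulation of $A$ is $\big(\epsilon/(640\sqrt q\ln(1/\delta)),\,\delta\big)$-DO and has expected cost at most $q$ on $x$, then $\mathsf{Explore}_A$ has expected cost at most $4q/3+1$ on $x$.

Both theorems are proved in Appendix A.2. Larger blocks reduce the loss for algorithms with few sequential scans.

**Corollary 3.4.** Let $0<\delta\le 1/n$. Suppose that the input consists of $h$ lists, and that $A$ reads each list from the front, interleaving them adaptively. Then $A$ has an errorless $(\epsilon,\delta)$-DO simulation in the public layout whose cost on every $x$ is at most $2|U_\rho(x)|$ with probability $1-\delta$, where $\rho=O(\sqrt{h\log n}\,\log^2(1/\delta)/\epsilon)$.

*Proof.* Cut each list into blocks of lengths $1,2,4,\dots$, and let $k=O(h\log n)$ exceed the number of blocks. A footprint is a prefix of each list, so the blocks meeting it have at most twice its size in total. Apply Theorem 3.2. ∎

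## 4 Lower Bounds in the Public Layout

We show that the radius $\sqrt k$ in Theorem 3.2 is necessary up to polylogarithmic factors. The lower bound holds for all algorithms computing the same function as $A$, whether or not they simulate $A$.

**Theorem 4.1.** Let $\ell$ be a sufficiently large power of two, let $s=2^{\ell/32}$, and let $N$ be a power of two with $\ell^4\le N\le s$. There is an algorithm $A$, computing a total Boolean function $f$ on $n=N+s$ bits, such that:

1. $|U_\rho(x)|<3N$ for every $x$, where $\rho=\sqrt N/(3\ell^2)$.
2. In the public layout, every $(1,0.01)$-DO algorithm computing $f$ with error at most $0.01$ has expected cost at least $n/400$ on some input.

Let $\delta=n^{-2}$ and $N\geq\ell^7$. By Lemma 3.1, each input has its own simulation with cost $q=O(N)$ and privacy parameter $O(\log^3n/\sqrt q)$. So the privacy loss in Theorem 3.3 is also optimal up to polylogarithmic factors.

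We need a standard disperser.

**Claim 4.2.** For all positive integers $\ell,s$ and every set $W$ of size $2^\ell$, there are sets $\Gamma(v)\subseteq[s]$, for $v\in W$, of size at most $\ell+2$ with the following property. Every $S\subseteq[s]$ with $|S|\le s/2$ contains $\Gamma(v)$ for fewer than $s$ elements $v$.

*Proof.* Form each $\Gamma(v)$ from $\ell+2$ independent uniform samples. A union bound over $S$ and over $s$ elements of $W$ bounds the failure probability by $2^s2^{\ell s}2^{-(\ell+2)s}<1$. ∎

*Proof of Theorem 4.1.* The input consists of a string $a\in\{\pm1\}^N$ and a table of $s$ bits. Let $H$ be an $N\times N$ Hadamard matrix, and let $z=Ha/\sqrt N$. Split the coordinates of $z$ into $N/\ell$ groups of size $\ell$. A group is *valid* if $|z_i|\ge1/\ell^2$ for each of its coordinates.

Take $\Gamma$ from Claim 4.2 with $W=\{\pm1\}^\ell$. Algorithm $A$ reads $a$. For each valid group, with sign pattern $v$, it reads the table cells in $\Gamma(v)$. It outputs the parity of the distinct table cells read.

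Changing $\rho$ bits moves each $z_i$ by at most $2\rho/\sqrt N<1/\ell^2$. So a group that is valid for an input within distance $\rho$ of $x$ has the same sign pattern there as at $x$. Thus $|U_\rho(x)|\le N+(N/\ell)(\ell+2)<3N$, proving item 1.

For item 2, suppose that such an algorithm has expected cost at most $s/200$ on every input. Run it on a uniformly random input, and let $S$ be the set of table cells that it probes. We show that $S$ carries too much information about $a$.

Call a group *exposed* if it is valid, $|S|\le s/2$, and $S$ contains all the table cells read by $A$. Each condition rarely fails:

- By the Berry–Esseen theorem, $\Pr[|z_i|<1/\ell^2]=O(1/\ell^2+1/\sqrt N)$. So a given group is invalid with probability $O(1/\ell)\le0.01$.
- By Markov's inequality, $\Pr[|S|>s/2]\le0.01$.
- If a cell read by $A$ is not in $S$, then the value of $f$ is uniform given $a$ and the execution. So this happens with probability at most $0.02$.

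Let $\sigma_i$ be the sign of $z_i$ if the group of $i$ is exposed, and 0 otherwise. We have $\mathbb E z_i^2=1$ and $\mathbb E|z_i|\to\sqrt{2/\pi}>0.79$. By the Cauchy–Schwarz inequality, $\mathbb E[\sigma_iz_i]\ge0.79-\sqrt{0.04}$. Hence
$$\mathbb E\langle\sigma,z\rangle\ge0.59N .$$

We measure information in nats. The matrix $H/\sqrt N$ is orthogonal, so every fixed $\tau\in\{-1,0,1\}^N$ satisfies $\mathbb E\,e^{\mu\langle\tau,z\rangle}\le e^{\mu^2N/2}$ for all $\mu$. The Donsker–Varadhan inequality, with $\mu=0.59$, gives
$$I(a;\sigma)\ge\mu\,\mathbb E\langle\sigma,z\rangle-\mu^2N/2>0.17N. \tag{1}$$

On the other hand, the map $a\mapsto S$, with the table drawn at random, is $(1,0.01)$-differentially private. Let $h_2$ denote binary entropy, and let $a_{-i}$ be $a$ without its $i$-th bit. By Fact 2.6,
$$I(a_i;S\mid a_{-i})\le0.01\ln2+\ln2-h_2\!\left(\tfrac1{1+e}\right)<0.118 .$$
The bits of $a$ are independent, so $I(a;S)\le\sum_iI(a_i;S\mid a_{-i})<0.118N$.

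Given $S$, the restriction of $\sigma$ to a group is either zero or one of fewer than $s$ patterns, by Claim 4.2. The entropy of $\sigma$ given $S$ is therefore at most $(N/\ell)\ln s<0.022N$. It follows that $I(a;\sigma)<0.14N$, contradicting (1). Finally, $s/200\ge n/400$. ∎

The compiler also cannot achieve $\delta=0$, even when the radius is linear in the size of the footprint. The proof is a packing argument, as in [HT10].

**Theorem 4.3.** For infinitely many $n$ there is a total Boolean function on $n$ bits with the following properties in the public layout. It has an errorless $(1/4,n^{-\log n})$-DO algorithm with expected cost $O(\log^9n)$ on every input. Every $(1/4,0)$-DO algorithm for it with error at most $1/3$ has expected cost $\Omega(n)$ on some input.

*Proof.* Let $s$ be a large power of two, $N=2\log^9s$, and $n=N+s$. By the Gilbert–Varshamov bound there is a code $W\subseteq\{0,1\}^N$ of size $2^{N/2}$ and distance greater than $N/10$. Take $\Gamma$ from Claim 4.2. The input is a string $a\in\{0,1\}^N$ and a table of $s$ bits. Algorithm $A$ reads $a$. If $a$ is within distance $N/40$ of a codeword $v$, it outputs the parity of the cells in $\Gamma(v)$. Otherwise it outputs 0.

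At most one codeword is used in any ball of radius $N/40$, so $|U_{N/40}(x)|<2N$. Also $L=O(\log^4n)$, so $L\sqrt{2N}\le N/40$. Theorem 3.2 gives the upper bound.

Suppose that a $(1/4,0)$-DO algorithm has expected cost at most $s/12$ on every input. Draw the table at random, and let $S$ be the set of probed table cells. Let $E_v$ be the event that $\Gamma(v)\subseteq S$ and $|S|\le s/2$. When $a=v$, the parity argument above and Markov's inequality give $\Pr[E_v]\ge1/3-1/6$. Hence $\Pr[E_v]\ge e^{-N/4}/6$ when $a=0^N$. Fewer than $s$ of these events occur together, so $2^{N/2}e^{-N/4}/6<s$. This is false for large $s$. ∎

## 5 Differentially Oblivious Simulation in the Hidden Layout

We first determine what a private algorithm must know in order to stop early. For $w\in[0,1]^n$, let $d_w(x,y)=\sum_{i:x_i\ne y_i}w_i$.

**Definition 5.1.** For $r>0$, the *certified cost* $c_r(x)$ is the least integer $q\ge1$ for which some $w\in[0,1]^n$ satisfies
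$$\|w\|_1\le4rq\qquad\text{and}\qquad d_w(x,y)\ge r\ \text{ for every $y$ with }T(y)>q .$$

Thus $w$ is a small fractional certificate that $x$ is far from all slower inputs. We have $T(x)\le c_r(x)\le n$. Scaling $w$ down shows that $c_r(x)$ is nondecreasing in $r$.

**Lemma 5.2.** Let $0<\delta<\epsilon/8$ and $r=r(\epsilon,\delta)$. In either layout, every $(\epsilon,\delta)$-DO $\delta$-padding $M$ of $A$ satisfies $\mathbb E\,\mathrm{cost}_M(x)\ge c_r(x)/2$ for every $x$.

*Proof.* It suffices to show that $c_r(x)\le q$ for every integer $q$ with $\Pr[\mathrm{cost}_M(x)\le q]\ge1/2$. Let $u_i$ be the probability that $i$ is among the first $q$ probes of $M$ on $x$. Put $w_i=\min\{1,4ru_i\}$, so that $\|w\|_1\le4rq$.

Suppose that $T(y)>q$ and $d_w(x,y)<r$. Split the positions where $x$ and $y$ differ into $D_1$, those with $w_i=1$, and $D_0$, the others. Then $|D_1|<r$ and $\sum_{i\in D_0}u_i<1/4$.

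Let $z$ agree with $y$ on $D_0$ and with $x$ elsewhere. With the same coins, the executions on $x$ and $z$ coincide until a position of $D_0$ is probed. Hence $\Pr[\mathrm{cost}_M(z)\le q]>1/4$. But $z$ is within distance $r$ of $y$, and $\Pr[\mathrm{cost}_M(y)\le q]\le\delta$. This contradicts Lemma 2.3. ∎

**Intuition.** A simulation designed for $x$ can have the certificate built in, whereas ours must find it. The search is adaptive, and changing one entry can redirect it completely. So the quality of the certificate found need not have low sensitivity.

To overcome this, we charge a small price for each unit of weight, and consider the best net value of any certificate. This value has sensitivity 1 and does not depend on how we search. The price lets us approximate it within an additive $\eta<1$ using few probes. Any such approximation has sensitivity at most $1+\eta$.

### 5.1 Computing a Lipschitz Distance with Few Probes

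**Lemma 5.3.** Let $\mathcal B$ be a family of partial assignments, each fixing at most $t$ positions. Let $B\subseteq\Sigma^n$ be the set of inputs extending some member of $\mathcal B$. Let $R,K>0$ and $0<\eta<1$. There is a deterministic algorithm that makes at most $t\lceil2K/\eta^2\rceil$ probes, all to positions fixed by members of $\mathcal B$, and computes a function $G$ such that:

1. $G(x)=0$ for $x\in B$.
2. $|G(x)-G(x')|\le1+\eta$ for all neighbors $x,x'$.
3. $G(x)\ge(1-\eta)R-\eta$ whenever some $w\in[0,1]^n$ with $\|w\|_1\le K$ has $d_w(x,y)\ge R$ for all $y\in B$.

*Proof.* Let $p=\eta R/K$. Add to $\mathcal B$ a symbol $\bot$ with empty domain, and define
$$h_x(w,\alpha)=\sum_{i\in\mathrm{dom}\,\alpha:\ \alpha_i\ne x_i}w_i-p\|w\|_1\quad(\alpha\ne\bot),\qquad h_x(w,\bot)=R-p\|w\|_1 .$$
For $Q\subseteq[n]$, let
$$\Phi_Q(x)=\max_{w\in[0,1]^n,\ \mathrm{supp}\,w\subseteq Q}\ \min_\alpha h_x(w,\alpha),\qquad\Phi=\Phi_{[n]} .$$
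The value $\Phi_Q(x)$ depends only on the entries of $x$ in $Q$, and is nondecreasing in $Q$. Taking $w=0$ shows that it is nonnegative.

The function $\Phi$ has three properties. It vanishes on $B$, as we may take an $\alpha$ that $x$ extends. It changes by at most 1 between neighbors, since every $h_x(w,\alpha)$ does. Under the hypothesis of item 3, it is at least $R-pK=(1-\eta)R$, since overwriting $x$ with any $\alpha\neq\bot$ gives an input in $B$. It therefore suffices to find a small set $Q$ with $\Phi_Q(x)\ge\Phi(x)-\eta$, and to output $G(x)=\Phi_Q(x)$.

Start with $Q=\emptyset$ and counters $u_i=0$. Repeat the following $m=\lceil2K/\eta^2\rceil$ times.

- Choose a distribution $\nu$ on $\mathcal B\cup\{\bot\}$ such that $\mathbb E_{\alpha\sim\nu}h_x(w,\alpha)\le\Phi_Q(x)$ for all $w\in[0,1]^n$ supported on $Q$. It exists by the minimax theorem, since $h_x$ is affine in $w$. We choose it by a fixed rule from the entries already read.
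- For each $i\notin Q$, add $\pi_i=\Pr_{\alpha\sim\nu}[i\in\mathrm{dom}\,\alpha]$ to $u_i$.
- Probe every $i\notin Q$ with $u_i\ge1$, and add it to $Q$.

A round raises $\sum_iu_i$ by at most $t$, so there are at most $mt$ probes. A counter is frozen once it reaches 1, so every counter stays below 2.

Let $w^*$ attain $\Phi(x)$. From $0\le\Phi(x)\le h_x(w^*,\bot)$ we get $\|w^*\|_1\le R/p=K/\eta$. Consider a round that starts with the set $Q$, and let $w^*_Q$ be $w^*$ with its entries outside $Q$ set to zero. Then
$$\Phi(x)\le\mathbb E_\nu h_x(w^*,\alpha)\le\mathbb E_\nu h_x(w^*_Q,\alpha)+\sum_{i\notin Q}w_i^*\pi_i\le\Phi_Q(x)+\sum_{i\notin Q}w_i^*\pi_i .$$
The final value $G(x)$ is at least this round's $\Phi_Q(x)$. Summing over the rounds gives
$$m\,(\Phi(x)-G(x))\le\sum_iw_i^*u_i\le2K/\eta .$$
Hence $\Phi(x)-\eta\le G(x)\le\Phi(x)$. ∎

### 5.2 The Simulation Algorithm

Fix $0<\eta\le1/2$ and $0<\delta<1$, and set
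$$J=\lceil\log n\rceil,\quad\epsilon_0=\frac{\epsilon}{(1+\eta)^2},\quad g=\frac2{\eta\epsilon_0},\quad\theta=gJ+\frac{\ln(2/\delta)}{\epsilon_0},\quad R=\frac{\theta+\eta}{1-\eta}.$$
Since $(1+\eta)^2/(1-\eta)\le1+7\eta$, we have
$$R\le\frac{1+7\eta}{\epsilon}\Big(\ln\frac2\delta+\frac{2J}\eta\Big)+1. \tag{2}$$

For each $y$ with $T(y)>2^j$, take the restriction of $y$ to the first $2^j$ positions that $A$ probes on it. The inputs extending one of these partial assignments are exactly those with $T>2^j$. Let $G_j$ be the function that Lemma 5.3 gives for this family, with $t=2^j$ and $K=4R2^j$. Then
$$T(x)>2^j\ \Rightarrow\ G_j(x)=0,\qquad\qquad c_R(x)\le2^j\ \Rightarrow\ G_j(x)\ge\theta. \tag{3}$$

The algorithm compares these values with one noisy threshold. The drift $gj$ separates consecutive values, which is what keeps the privacy loss close to $\epsilon_0$.

> **Algorithm $\mathsf{Certify}_A$**
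>
> 1. Let $Z=\theta+\mathrm{Lap}(1/\epsilon_0)$.
> 2. For $j=0,\dots,J-1$:
>    - (a) Compute $G_j(x)$, and let $s_j(x)=gj+\max_{k\le j}G_k(x)$.
>    - (b) If $s_j(x)\ge Z$, set $I=j$ and go to Step 4.
> 3. Set $I=J$.
> 4. Run $A$ for at most $2^I$ probes. Make dummy probes until the total number of probes is $2^I+\sum_{j=0}^I2^j\lceil8R2^j/\eta^2\rceil$.
> 5. If $A$ has not halted, run it to completion. Output $A(x)$.

*Figure 2: A differentially oblivious simulation in the hidden layout.*

**Theorem 5.4.** Algorithm $\mathsf{Certify}_A$ is an errorless $(\epsilon,\delta)$-DO simulation of $A$ in the hidden layout. Its expected cost on every $x$ is $O(R\,c_R(x)^2/\eta^2)$. Without Step 5 it is an $(\epsilon,0)$-DO $\delta$-simulation.

Together with Lemma 5.2, this gives instance optimality up to a square.

**Theorem 5.5.** For every $\gamma\in(0,1)$ there is a constant $C$ such that the following holds in the hidden layout whenever $0<\delta\le(\epsilon/n)^C$. Every deterministic algorithm $A$ has an errorless $(\epsilon,\delta)$-DO simulation $A^*$ such that, for every input $x$ and every $((1-\gamma)\epsilon,\delta)$-DO $\delta$-padding $M$ of $A$,
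$$\mathbb E\,\mathrm{cost}_{A^*}(x)\le\frac{C\ln(1/\delta)}{\epsilon}\,\big(\mathbb E\,\mathrm{cost}_M(x)\big)^2 .$$

Both theorems are proved in Appendix A.3.

**Remark 5.6.** Suppose that $A$ computes $f$, and that $T(y)$ is always at most $\kappa$ times the size of a smallest certificate for $f(y)$, for an integer $\kappa$. An algorithm for $f$ that never errs must read a certificate. It therefore becomes a padding of $A$ if each of its probes is repeated $\kappa$ times. In this case Theorem 5.5 compares $A^*$ with *all* $((1-\gamma)\epsilon,\delta)$-DO algorithms for $f$ that never err, at an additional factor $\kappa^2$.

If only the stopping time of $A$ is adaptive, neither the square nor the ORAM is needed.

**Corollary 5.7.** If $A$ probes positions in a fixed order, then it has an errorless $(\epsilon,\delta)$-DO simulation in the public layout with expected cost $O(c_R(x))$ on every $x$.

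This is proved in Appendix A.3. As an example, consider scanning in a random order until an object with a given property is found. Put weight 1 on the first $\lceil R\rceil$ such objects. This shows that $c_R(x)$ is at most the position of the last of them in the scan, or $n$ if there are fewer. If a $p$ fraction of the objects have the property, the expected cost is $O(\log(1/\delta)/(\epsilon p))$ for $\delta\le1/n$. This saves a factor of at least $\log(1/\delta)$ over the bound of [BNZ19] for locating an object.

## 6 Lower Bounds in the Hidden Layout

One family of algorithms shows both that the square is necessary and that distance from the slow inputs does not suffice.

Let $m\ge2$ be a power of two, let $k\ge1$, and let $b=\lceil4\ln(1/\delta)/\epsilon\rceil$. The input consists of an address of $\log m$ bits and a table with $m$ rows. Each row has $k$ blocks of $b$ bits, so $n=\log m+mkb$.

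Algorithm $A$ reads the address and the addressed row, using $t_0=\log m+kb$ probes. If the row contains a zero, it outputs $\bot$. Otherwise the input is *slow*, and $A$ reads the whole input and outputs its parity. Let $X$ be the set of inputs with address zero in which each row has one all-zero block and ones elsewhere.

**Theorem 6.1.** Suppose that $\delta\le1/n$ and $\log m\le r(\epsilon,\delta)$. In the hidden layout:

1. Every $y$ within distance $r(\epsilon,\delta)$ of $X$ has $T(y)=t_0$.
2. For each $x\in X$, some $(\epsilon/2,0)$-DO $\delta$-simulation of $A$ has expected cost $O((m+k)b)$ on $x$.
3. Every $(\epsilon,\delta)$-DO algorithm that is a $\delta$-padding of $A$, or that always returns the output of $A$, has expected cost at least $mk/128$ on some $x\in X$.

Fix $\epsilon$, let $m$ be large, and take $\delta=m^{-\log m}$, so that $b=O(\log^2m)$. For $k=m$, each input of $X$ has a simulation of cost $q=\tilde O(m)$, while every single simulation has cost $\tilde\Omega(q^2)$ on one of them. Thus the exponent in Theorem 5.5 is optimal. For $k=1$, the set $X$ has one element. Its whole neighborhood takes $O(\log^2n)$ probes, yet every private padding needs $\Omega(n/\log^2n)$ probes on it.

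*Proof.* Making an input of $X$ slow requires at least $b>r(\epsilon,\delta)$ changes. This proves item 1.

For item 2, probe the $mb$ table positions where $x$ has zeros, and let $D$ be the number of ones found. If $D+\mathrm{Lap}(2/\epsilon)\le b/2$, run $A$ for $t_0$ probes. Otherwise probe all $n$ positions. The cost depends only on the outcome of this $(\epsilon/2,0)$-private test. A slow input has $D\ge b$ and passes with probability at most $\delta$. The input $x$ has $D=0$ and fails with probability at most $\delta\le1/n$.

For item 3, let $M$ be such an algorithm, and let $q=\lfloor mk/64\rfloor<n$. On a slow input, $M$ has cost at most $q$ with probability at most $\delta$. For a padding this is the definition. An algorithm that never errs must read all of a slow input, since flipping any bit changes the output.

Choose $x\in X$ and a row $i$ uniformly and independently. Let $x^i$ be $x$ with row $i$ set to ones. Changing the address of $x^i$ makes it slow, so Lemma 2.3 gives $\Pr[\mathrm{cost}_M(x^i)\le q]\le1/4$. The executions on $x$ and $x^i$ coincide until the zero block of row $i$ is touched. Hence
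$$\Pr[\mathrm{cost}_M(x)\le q]\le\tfrac14+\Pr[\text{the first $q$ probes on $x$ touch the zero block of row $i$}].$$

We bound the last probability. Fix $i$, the coins, and the other rows. The execution on $x^i$ touches blocks of row $i$ in an order independent of the location of the zero block in $x$. So, on $x$, the zero block is among the first $\lfloor k/8\rfloor$ distinct blocks touched in row $i$ with probability at most $1/8$.

Also, the first $q$ probes on $x$ touch more than $k/8$ blocks in at most $8q/k\le m/8$ rows. Row $i$ is one of these with probability at most $1/8$. Altogether $\Pr[\mathrm{cost}_M(x)\le q]\le1/2$. The expected cost is thus at least $(q+1)/2\ge mk/128$. ∎

## A Missing Proofs

### A.1 Proof of Lemma 2.3

For item 1, apply Definition 2.1 along a path of length $d\le r=r(\epsilon,\delta)$ from $x$ to $y$:
$$\Pr[\mathrm{View}_M(x)\in S]\le e^{\epsilon d}\delta+\delta\,\frac{e^{\epsilon d}-1}{e^\epsilon-1}\le e^{\epsilon r}\,\frac{2\delta}\epsilon=\frac14 .$$

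For item 2, let $x,x'$ be neighbors. Passing from $M'$ to $M$, from $x$ to $x'$, and back to $M'$ gives
$$\Pr[\mathrm{View}_{M'}(x)\in S]\le e^\epsilon\big(\Pr[\mathrm{View}_{M'}(x')\in S]+\beta\big)+\delta_0+\beta .\qquad∎$$

### A.2 Proof of the Correctness and Privacy of Algorithm $\mathsf{Explore}_A$

The algorithm is errorless by Step 3. Theorem 3.2 follows from the next three claims. Call the choice in iteration $k$ *bad* if it is a block with score greater than $\rho_k$, or if it is *stop* while some block has score 0.

**Claim A.1.** The probability that some choice is bad is at most $\delta^2$.

*Proof.* The score of a bad option exceeds that of some other option by at least $\rho_k/2$. So it is chosen with probability at most $e^{-\epsilon_k\rho_k/4}=e^{-5\lambda}=\delta^5$. There are at most $n$ iterations, each with at most $n+1$ options, and $n(n+1)\delta^5\le\delta^2$. ∎

**Claim A.2.** If no choice is bad, then Step 3 makes no probes. If in addition $|U^\Pi_{L\sqrt k}(x)|<k$, then every probed block lies in $U^\Pi_{L\sqrt k}(x)$.

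*Proof.* If $P(x)\not\subseteq Q$, the block containing the first probe of $A(x)$ outside $Q$ has score 0. So the loop cannot choose *stop* before $P(x)\subseteq Q$. If it never chooses *stop*, it reads every block.

Next, suppose that $d_Q(x,b)\le\rho$, and let $y$ attain the minimum. Replace the entries of $y$ outside $Q$ by those of $x$. This does not change where $A$ first leaves $Q$, and the new input is within distance $\rho$ of $x$. Hence $b\in U^\Pi_\rho(x)$.

It follows that the blocks chosen in the first $k$ iterations are distinct members of $U^\Pi_{L\sqrt k}(x)$. If this set has fewer than $k$ members, the loop ends by iteration $k$. ∎

**Claim A.3.** Algorithm $\mathsf{Explore}_A$ is $(\epsilon,\delta)$-DO.

*Proof.* Without Step 3, the view is determined by the sequence of choices. The earlier choices fix $Q$ and the available blocks, and every score has sensitivity at most 1. By Fact 2.4, iteration $k$ is $(\epsilon_k,0)$-private. Since $\lambda\ge\ln n\ge1$,
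$$\kappa=\sum_{k=1}^n\frac{\epsilon_k^2}2\le\frac{\epsilon^2(1+\ln n)}{32\lambda^2}\le\frac{\epsilon^2}{16\lambda}.$$
Thus $\kappa+2\sqrt{2\kappa\lambda}\le\epsilon/16+\epsilon/\sqrt2<\epsilon$. By Fact 2.5, the algorithm without Step 3 is $(\epsilon,\delta^2)$-DO.

Step 3 changes the view with probability at most $\delta^2$. By Lemma 2.3, the full algorithm is $(\epsilon,5\delta^2)$-DO, and $5\delta^2\le\delta$. ∎

*Proof of Theorem 3.3.* The algorithm makes at most $n$ probes, so assume $q\le n$. Let $\epsilon'=\epsilon/(640\sqrt q\,\lambda)$. Since $\epsilon\ge n\sqrt\delta$, for large $n$ we have
$$\frac{\epsilon'}{8\delta}\ge\frac{\sqrt n}{5120\,\lambda\sqrt\delta}\ge\delta^{-1/4}.$$
Hence $r(\epsilon',\delta)\ge\lambda/(4\epsilon')=2L\sqrt q$. Let $k=\lfloor4q/3\rfloor+1\le4q$. By Lemma 3.1,
$$|U_{L\sqrt k}(x)|\le|U_{r(\epsilon',\delta)}(x)|\le4q/3<k .$$
By Theorem 3.2, the expected cost is at most $4q/3+\delta n\le4q/3+1$. ∎

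### A.3 Proof of the Correctness and Privacy of Algorithm $\mathsf{Certify}_A$

**Claim A.4.** The index $I$ is $(\epsilon,0)$-differentially private.

*Proof.* Put $s_{-1}=-\infty$ and $s_J=+\infty$. Then $I=j$ exactly when $Z\in(s_{j-1}(x),s_j(x)]$. Let $\Delta=1+\eta$. By Lemma 5.3, replacing $x$ by a neighbor $x'$ moves each finite endpoint by at most $\Delta$. The density of $Z$ changes by a factor of at most $e^{\epsilon_0\Delta}$ over such a distance. This settles the cases $j=0$ and $j=J$, where the interval is a half-line.

For $0<j<J$, the interval has length at least $g$. The increasing affine map from the interval for $x$ onto the interval for $x'$ moves every point by at most $\Delta$. Its slope is at most $1+2\Delta/g=1+\eta\epsilon_0\Delta$. A change of variables gives
$$\frac{\Pr_{x'}[I=j]}{\Pr_x[I=j]}\le e^{\epsilon_0\Delta}(1+\eta\epsilon_0\Delta)\le e^{\epsilon_0(1+\eta)^2}=e^\epsilon.\qquad∎$$

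**Claim A.5.** $\Pr[T(x)>2^I]\le\delta/4$.

*Proof.* If $T(x)>2^I$, then $I<J$, and (3) gives $G_k(x)=0$ for all $k\le I$. So $Z\le s_I(x)\le gJ$. This requires the Laplace noise to be at most $-\ln(2/\delta)/\epsilon_0$, which has probability $\delta/4$. ∎

**Claim A.6.** $\mathbb E\,4^I=O(c_R(x)^2)$.

*Proof.* Let $j^*=\lceil\log c_R(x)\rceil\le J$. For $j^*\le j<J$, (3) gives $s_j(x)\ge\theta+gj$. Hence $\Pr[I>j]\le e^{-\epsilon_0gj}\le e^{-4j}$, and
$$\mathbb E\,4^I\le4^{j^*}+\sum_{j\ge j^*}4^{j+1}e^{-4j}=O(c_R(x)^2).\qquad∎$$

*Proof of Theorem 5.4.* By Lemma 5.3, the real probes made in Steps 2 and 4 fit within the total specified in Step 4. So without Step 5 the cost is a function of $I$. By Claims A.4 and A.5, this version is an $(\epsilon,0)$-DO $\delta$-simulation.

Step 5 makes the simulation errorless, and changes the view with probability at most $\delta/4$. Since $(1+e)\delta/4<\delta$, Lemma 2.3 gives privacy. The cost is $O(R4^I/\eta^2)+T(x)$, and $T(x)\le c_R(x)$. Claim A.6 completes the proof. ∎

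*Proof of Theorem 5.5.* Take $A^*=\mathsf{Certify}_A$ with $\eta=\gamma/28$, and let $\lambda=\ln(1/\delta)\ge C\ln(n/\epsilon)$. For $C$ large enough in terms of $\gamma$, inequality (2) and the definition of $r$ give
$$R\le\Big(1+\frac\gamma2\Big)\frac\lambda\epsilon\le r\big((1-\gamma)\epsilon,\delta\big).$$
By Lemma 5.2 and the monotonicity of the certified cost, $c_R(x)\le2\,\mathbb E\,\mathrm{cost}_M(x)$. Apply Theorem 5.4, enlarging $C$ if necessary. ∎

*Proof of Corollary 5.7.* The partial assignments defining $G_j$ fix only the first $2^j$ positions in the order. So $G_j$ depends only on these positions. In iteration $j$, extend the prefix read to length $2^j$, and if $I=J$ read the whole input. Omit the dummy probes.

Without Step 5, the sequence of probed positions is now determined by $I$, so privacy follows as in Theorem 5.4. The cost is at most $2^I+T(x)$. By Claim A.6, $\mathbb E\,2^I\le(\mathbb E\,4^I)^{1/2}=O(c_R(x))$. ∎
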